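# A Direct Proof of the Markov Property for Human-Assisted Agents

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An automated agent that hears a human's intended action before acting gains information about factors it cannot observe. Zhang and Bareinboim showed that, in a Markov decision process with unobserved confounders (MDPUC), the current state and the current suggestion summarize the history of such an agent. Their proof factorizes a counterfactual distribution over confounded components and then applies graphoid and counterfactual axioms. In this paper, we prove the theorem by a single cancellation. On each side of the claimed identity, the past contributes the same factor to the numerator and the denominator of a conditional probability, and the two sides leave the same quotient. The argument covers all time steps at once and uses only the structural equations and the definition of independence. It also gives the full transition law of the augmented MDP under adaptive policies.

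**CCS Concepts:** Computing methodologies → Causal reasoning and diagnostics

**Keywords:** Counterfactuals; Unobserved Confounding; Markov Property

## 1. INTRODUCTION

We consider sequential decision problems in which a human proposes each action and a machine makes the final choice. A physician, for example, may recommend a drug because of something about the patient that never reaches the chart. A *human-assisted agent* (HA agent) reads the chart, hears the recommendation, and may prescribe something else. How much of the earlier visits must this agent remember?

Zhang and Bareinboim [10, Thm. 2] proved that in an MDPUC it needs only the current state and suggestion. Their theorem makes two claims. The older history can be discarded. Moreover, the resulting prediction is the one that would apply had the physician been left alone until now. The second claim compares two intervention regimes, and gives the theorem its counterfactual character.

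Intended actions were used as evidence for bandits in [2] and for MDPs in [9, 10]. The sequential theory is developed further in [11] and [3, Sec. 7.1.1], and related treatment regimes are studied in [6]. The proof in [10] is axiomatic. Graphical methods [5, 8] offer a second route, in which one constructs a diagram containing the relevant counterfactuals and appeals to d-separation. We compare our proof with both routes in Sec. 5.

The ingredients of our proof are classical. That a recursion driven by independent noise is Markov is a basic fact of stochastic control, as is the device of appending a forecast of the noise to the state [4, Sec. 1.4]. Freezing the observed arguments of a structural function is the idea behind response variables [1], and it also appears in [10, Lem. 1]. Our point is that one elementary calculation settles both claims of the theorem. The contributions are the following:

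1. We prove [10, Thm. 2] for every time step, with no auxiliary lemma and no graphical or axiomatic calculus.
2. We use the same calculation to obtain the joint law of the reward, the next state and the next suggestion under any adaptive policy.
3. We locate the step that fails when the confounder also affects the current state, and give an explicit counterexample for that case.

## 2. PRELIMINARIES AND NOTATIONS

We keep the notation of [10]. Capital letters are random variables, lower-case letters are their values, and $x^{([1,t])}=(x^{(1)},\dots,x^{(t)})$. States $S^{(t)}$, actions $X^{(t)}$ and rewards $Y^{(t)}$ have finite domains.

**DEFINITION 1.** *(MDPUC [9, 10]). An MDPUC is a structural causal model with an initial state $S^{(1)}=s^{(1)}$, mutually independent exogenous variables $U^{(1)},U^{(2)},\dots$, and equations*

$$X^{(t)}=g_t\big(S^{(t)},U^{(t)}\big),\qquad \big(S^{(t+1)},Y^{(t)}\big)=f_t\big(S^{(t)},X^{(t)},U^{(t)}\big).\tag{1}$$

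This is the model of [10, Fig. 1(a)]. The variable $U^{(t)}$ collects all the randomness of round $t$, so it may confound the action, the reward and the next state. Its domain and distribution are arbitrary, and $f_t,g_t$ are arbitrary measurable functions. The model is *stationary* if these data do not depend on $t$.

Counterfactuals have their usual meaning [7, Sec. 7.1]. To intervene with $do(x^{(i)})$, run Eqn. 1 with the same exogenous values, but give $f_i$ the constant $x^{(i)}$ in place of $X^{(i)}$. Subscripts list the interventions made. The value that $g_i$ returns in such a run is the human's *suggestion* in round $i$.

The recursion runs forward in time, so the state and suggestion of round $i$ are unaffected by interventions in rounds $i,i+1,\dots$. We need two runs:

- Under $do(x^{([1,t])})$, the state and suggestion of round $i\le t$ are $S^{(i)}_{x^{([1,i-1])}}$ and $X^{(i)}_{x^{([1,i-1])}}$.
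- Under $do(x^{(t)})$ alone, those of round $t$ are the factual $S^{(t)}$ and $X^{(t)}$.

The history of an HA agent is an event in the first run:

$$h'^{(t)}=\Big\{S^{(i)}_{x^{([1,i-1])}}=s^{(i)},\ \ X^{(i)}_{x^{([1,i-1])}}=x'^{(i)}\ \text{ for } i=1,\dots,t\Big\}.$$

We write $P(y_x)$ for $P(Y_x=y)$. Conditioning on $s^{(t)},x'^{(t)}$ means conditioning on $\{S^{(t)}=s^{(t)},\,X^{(t)}=x'^{(t)}\}$. As usual, an identity between conditional probabilities is asserted when its conditioning events have positive probability.

## 3. A MOTIVATING EXAMPLE

In the medical example of [10], the physician suggests $S^{(t)}\oplus M^{(t)}\oplus E^{(t)}$. The hidden bits $M^{(t)}$ and $E^{(t)}$ describe the patient's mood and socioeconomic status. For illustration, take them to be independent and fair.

Suppose the current state and suggestion are both $0$. The earlier visits say nothing about today's hidden bits, and the suggestion says exactly that they are equal. The cases $(0,0)$ and $(1,1)$ therefore have probability $1/2$ each. By [10, Table 1], following the suggestion succeeds with probability $(0.2+0.3)/2=0.25$, and overriding it succeeds with probability $(0.9+0.8)/2=0.85$.

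This calculation never asked how the patient reached state $0$, or who chose the earlier treatments. These two omissions are the two claims of the theorem, and the general proof is the same calculation.

## 4. THE HUMAN-ASSISTED AGENT AS AN MDP

**THEOREM 1.** *(MDPUC Markovianity [10, Thm. 2]). In every MDPUC, for every initial state, every $t\ge1$, and all values of the variables,*

$$P\big(s^{(t+1)}_{x^{([1,t])}}\mid h'^{(t)}\big)=P\big(s^{(t+1)}_{x^{(t)}}\mid s^{(t)},x'^{(t)}\big),\tag{2}$$

$$P\big(y^{(t)}_{x^{([1,t])}}\mid h'^{(t)}\big)=P\big(y^{(t)}_{x^{(t)}}\mid s^{(t)},x'^{(t)}\big).\tag{3}$$

**PROOF.** Write $s,x',x$ for the constants $s^{(t)},x'^{(t)},x^{(t)}$. The event and the random pair

$$A=\big\{g_t(s,U^{(t)})=x'\big\},\qquad Z=f_t\big(s,x,U^{(t)}\big)$$

depend on $U^{(t)}$ alone. Choose a side of the equations, left or right. Let $B$ be its conditioning event with the clause about the round-$t$ suggestion deleted.

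(i) $B$ involves only states up to round $t$ and suggestions up to round $t-1$. Eqn. 1 computes these from $U^{(1)},\dots,U^{(t-1)}$, so $B$ is independent of $U^{(t)}$.

(ii) On $B$, the round-$t$ state of the chosen run is $s$. By Eqn. 1, the deleted clause then reads $A$, and the pair (next state, reward) equals $Z$.

The conditional probability that this pair equals $z$ is therefore

$$P(Z=z\mid B\cap A)=\frac{P(B)\,P(Z=z,\,A)}{P(B)\,P(A)}=P(Z=z\mid A).\tag{4}$$

The result does not involve $B$, so it is the same for both sides. Summing over the reward gives Eqn. 2, and summing over the next state gives Eqn. 3. □

Eqn. 4 evaluates each side separately. It thus determines the left sides even at states that the human, acting alone, would never reach, where the right sides are undefined. If all suggestions are omitted from the conditioning and $A$ is the sure event, the same lines prove the Markov property for an unassisted agent [10, Thm. 1].

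For planning, the agent must also predict the next suggestion, and it must be allowed to choose actions adaptively. Let a *policy* choose the round-$t$ action as $\pi_t(r,W)$. Here $r$ is the record of all states, suggestions, actions and rewards seen so far, ending with the current state and suggestion. The random seed $W$ is independent of the exogenous sequence.

**COROLLARY 1.** *Under any policy, condition on a round-$t$ record $r$ ending in $(s,x')$ and on the action $x$. The probability of reward $y$, next state $\tilde s$ and next suggestion $\tilde x$ is*

$$P\Big(f_t(s,x,U^{(t)})=(\tilde s,y)\ \Big|\ g_t(s,U^{(t)})=x'\Big)\cdot P\Big(g_{t+1}(\tilde s,U^{(t+1)})=\tilde x\Big).\tag{5}$$

**PROOF.** Keep $A$ and $Z$ as above. Let $B$ be the event that the run agrees with $r$ up to and including the round-$t$ state, and that $\pi_t(r,W)=x$. Since $r$ is a fixed list, $B$ depends only on $(W,U^{(1)},\dots,U^{(t-1)})$. The conditioning event is $B\cap A$, and on it the event to be predicted is

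$$\{Z=(\tilde s,y)\}\cap\{g_{t+1}(\tilde s,U^{(t+1)})=\tilde x\}.$$

The blocks $(W,U^{(1)},\dots,U^{(t-1)})$, $U^{(t)}$ and $U^{(t+1)}$ are independent. Hence $P(B)$ cancels as in Eqn. 4, and the last event contributes the second factor of Eqn. 5. □

In a stationary model, Eqn. 5 depends on neither $t$ nor the policy. The HA agent then faces a finite MDP whose states are the pairs $(s,x')$ with $P(g_1(s,U^{(1)})=x')>0$.

Zhang and Bareinboim caution that appending the suggestion to the state is not always valid. They point to the variant in which $U^{(t)}$ also affects $S^{(t)}$ [10, Fig. 1(b)]. In that variant step (i) fails, and the conclusion can fail with it. Let $U^{(t)}=(C^{(t)},D^{(t)})$ consist of independent fair bits, and set

$$X^{(t)}=C^{(t)},\qquad Y^{(t)}=D^{(t)},\qquad S^{(t+1)}=C^{(t)}\oplus D^{(t+1)}.$$

Interventions do not change the states, suggestions or rewards. Since $Y^{(2)}=S^{(2)}\oplus C^{(1)}$, and $C^{(1)}$ is the first suggestion, the left side of Eqn. 3 at $t=2$ is $0$ or $1$. The right side is $1/2$, because $Y^{(2)}$, $S^{(2)}$ and $X^{(2)}$ are independent fair bits.

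## 5. COMPARISON WITH EARLIER ARGUMENTS

**The axiomatic route.** The proof in [10] first establishes a factorization over confounded components for general causal models (Lem. 1 there). It derives three counterfactual independence statements using this lemma, composition and weak union (Eqn. 9–11 there). It then inserts and removes subscripts by composition and exclusion restrictions, and sums over the earlier history (Eqn. 12–14 there). The derivation is written out for the transition into $S^{(3)}$, with later rounds left to the reader. Steps (i) and (ii) and Eqn. 4 replace all of it, for every $t$.

**The graphical route.** One can instead give the suggestion and the executed action separate nodes, as in single-world intervention graphs [8] and the intended-action model of [3, Sec. 7.1.1]. A complete proof along these lines has three parts:

1. Construct the graph and identify its nodes with the counterfactuals in the theorem.
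2. Check a d-separation and invoke the soundness theorem for that criterion.
3. Equate the resulting conditional probability with the one in the regime where the earlier rounds are left alone.

The last part is needed because a separation within one regime only removes the older history from the conditioning. It takes a further argument, such as regime indicators or counterfactual rules [5]. Our proof needs neither the graph nor the soundness theorem. It also has no separate step for changing regimes: the older history and the earlier interventions both enter only through $B$, and they cancel together.

The first comparison is with the printed proof in [10]. The second is a comparison of methods; we have not examined the printed proofs in [3, 9, 11].

## 6. CONCLUSION

We gave a self-contained proof of Zhang and Bareinboim's Markov theorem for human-assisted agents. Once the current state is fixed, the suggestion and the outcome of any action are functions of the current noise, while the past is a function of earlier noise. Cancelling the probability of the past proves the theorem, and the same cancellation gives the transition law needed for planning.
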